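# Age Thresholds in Energy Harvesting Aided Status Updating with a Time-Varying Blocking Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor with a finite battery and a paid energy backup sends status updates over a randomly blocked link. For a constant blocking probability, Bernoulli harvesting and a linear age cost, Wang, Peng, Chen and Zhou proved that an age threshold is optimal at each battery level. We let the blocking probability depend on an observed finite-state environment, and we allow nondecreasing age penalties of polynomial growth. For an i.i.d. environment with any number of blocking levels, age thresholds remain optimal if the harvests are i.i.d., log-concave and independent of the environment, and the penalty has log-concave increments. For an irreducible Markov environment with only one nonzero success probability, they remain optimal without these conditions, are monotone in the battery level, and are described by an index. Both results contain the original theorem. A unit-battery example shows that every threshold policy can be suboptimal when Markov dependence and two nonzero success probabilities are combined. In the original model, we also express the empty-battery threshold exactly through the optimal cost and prove that it is nondecreasing in the harvesting probability.

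## I. Introduction

A remote monitor is useful only while its information is recent, and the Age of Information (AoI) [1] measures this. A sensor that harvests its energy must decide whether to spend a stored unit now or keep it for later.

Several works show that this decision has a threshold form. For Poisson energy arrivals and an error-free link, battery-dependent age thresholds are optimal [2], [3]. For finite-horizon remote estimation with a fixed drop probability, Leong, Dey and Quevedo [4] obtained thresholds in both the error covariance and the battery level. Wang, Peng, Chen and Zhou [5], [6] added a paid backup supply and proved that age thresholds are optimal over a terahertz link with a constant blocking probability. Their proof uses submodularity, through an induction that needs the same blocking probability in consecutive slots.

Less is known when the sensor sees the link quality change. Jaiswal, Chattopadhyay and Varma [7] proved that, after probing an i.i.d. channel, the sensor should transmit when the success probability exceeds a critical value. They left their age-threshold statements as conjectures. The later paper [8] also conjectures a threshold structure and observes numerically that the critical value falls with the age. The difficulty is that a larger age raises both the benefit of transmitting now and the benefit of saving energy for a better slot. Related monotonicity statements for delay minimization are false [9].

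This paper studies the model of [5] with a time-varying blocking probability. Its contributions are the following.

- **Several independent blocking levels (Theorem 1).** For an i.i.d. environment, independent log-concave harvests and log-concave penalty increments, the critical success probability is nonincreasing in the age. The proof replaces submodularity by the monotonicity of a ratio of value differences. Under discounting it also covers sensors without a backup. Each update uses one energy unit, and observing the environment is free.
- **Correlated blocking and harvesting (Theorem 2).** With one nonzero success probability, the threshold structures of [4], [5] extend to every finite irreducible Markov environment. We also obtain an index in the sense of Whittle [10]. For sources without a battery, such indices appear in [11].
- **The original model (Theorem 3).** We give a formula for the empty-battery threshold and an explicit bound on all thresholds. We prove that this threshold is nondecreasing in the harvesting probability, an effect that [5] reports from simulation.
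- **A counterexample (Theorem 4).** With a four-state Markov environment and two nonzero success probabilities, no threshold policy need be optimal, even for a unit battery, Bernoulli harvesting and linear age.

## II. System Model and Problem Formulation

### A. System Model Overview

Time is slotted. The environment $s[t]$ is a finite irreducible Markov chain, observed at the start of slot $t$. The sensor then transmits a fresh update ($a[t]=1$) or idles ($a[t]=0$). It learns the outcome before the next slot.

### B. Age of Information

The age satisfies $\Delta[t+1]=1$ after a successful update and $\Delta[t+1]=\Delta[t]+1$ otherwise. A slot with age $\Delta$ costs $f(\Delta)$. Throughout, $f$ is nonnegative, nondecreasing and bounded by a polynomial.

### C. Energy Supply

The battery has capacity $B\ge1$. An update takes one unit from it, or buys one at price $c\ge0$ if it is empty. With $b[t]\in\{0,1,\dots\}$ harvested units,

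$$q[t+1]=\min\{(q[t]-a[t])^++b[t],\,B\}.\tag{1}$$

Given the past, the law of $(s[t+1],b[t])$ depends only on $s[t]$.

### D. Channel Model

In state $s$, an update succeeds with probability $\mu(s)$, conditionally independently of the past, the harvest and the next state. Thus the sensor knows the blocking probability $1-\mu(s)$ in advance, but not the outcome. At least one state has $\mu(s)>0$.

### E. Problem Formulation

We minimize, over all causal and possibly randomized policies,

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\Big[f(\Delta[t])+a[t]\big(\nu+c\,\mathbf 1\{q[t]=0\}\big)\Big].\tag{2}$$

We also consider the same costs discounted by $\beta\in(0,1)$. The access charge $\nu\ge0$ serves to define the index in Theorem 2, and is zero in the other theorems.

The model of [5] has one environment state, $\mu=1-p$, Bernoulli($\lambda$) harvests, $f(\Delta)=\Delta$, $\nu=0$, and $c=\omega C_r$ in its notation.

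A *threshold policy* transmits exactly when $\Delta\ge\Delta_{q,s}$, where $\Delta_{q,s}\in\{1,2,\dots,\infty\}$. A nonnegative sequence is *log-concave* if its support is an interval and $\gamma_i^2\ge\gamma_{i-1}\gamma_{i+1}$.

## III. Optimal Policy Analysis

### A. Markov Decision Process Formulation

Let $V(\Delta,q,s)$ be the optimal discounted cost. If the next age is $n$ and $q$ units remain after the action, the continuation cost is

$$W(n,q,s)=\beta\,\mathbb E\big[V(n,\min\{q+b,B\},s')\mid s\big],\qquad 0\le q\le B.\tag{3}$$

A purchase is represented by $W(n,-1,s)=W(n,0,s)+c$. The Bellman equation is

$$V(\Delta,q,s)=f(\Delta)+U(\Delta+1,q,s),\tag{4}$$

$$U(n,q,s)=\min\big\{W(n,q,s),\ \nu+(1-\mu(s))W(n,q-1,s)+\mu(s)W(1,q-1,s)\big\}.\tag{5}$$

The function $V$ is its least nonnegative solution, and value iteration from zero converges to $V$ [12, Ch. 4].

Let $D(n,q,s)$ be the first entry in (5) minus the second. The policy $\pi_\beta$ that transmits exactly when $D(\Delta+1,q,s)>0$ is discount optimal.

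**Lemma 1.** *The functions $V$ and $W$, and their value iterates, are nondecreasing in the age. Raising $q$ by one lowers them by an amount in $[0,c]$.*

*Proof.* See Appendix A.

In particular, idling is optimal whenever $\mu(s)=0$. The next lemma transfers discounted results to (2).

**Lemma 2.** *The minimum $g$ of (2) is finite and independent of the initial state. Every pointwise limit of $\pi_\beta$ along a sequence $\beta\to1$ attains it.*

*Along a subsequence, the discounted values minus their value at a reference state converge to a function, again written $V$, which is bounded below. It satisfies (3)–(5) with $\beta=1$ and with $g+V$ on the left of (4). Every stationary policy attaining the minimum in (5) is then optimal. If $f$ is linear, $V=O(\Delta)$.*

*Proof.* See Appendix B.

### B. Structure Analysis for Independent Blocking Levels

In this subsection $\nu=0$, and we assume the following.

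- **(A1)** The sequences $s[t]$ and $b[t]$ are i.i.d. and independent of each other.
- **(A2)** The probability mass function of $b[t]$ is log-concave.
- **(A3)** The increments $f(n+1)-f(n)$ form a log-concave sequence.

Condition (A2) includes Bernoulli, binomial, Poisson and geometric harvests. Condition (A3) includes $\Delta^r$ for $r\ge1$, $\min\{\Delta,d\}$, $\mathbf 1\{\Delta>d\}$ and $1-e^{-\alpha\Delta}$.

Fix $\beta$ and subtract a constant so that $f(1)=0$. By (A1), $W(n,q,s)=w_n(q)\ge0$ does not depend on $s$. Extend every function $X$ on $\{0,\dots,B\}$ by $X(-1)=X(0)+c$. With $\mu=\mu(s)$ random, define

$$(SX)(q)=\mathbb E\min\{X(q),\,(1-\mu)X(q-1)+\mu w_1(q-1)\},$$

$$(HX)(q)=\mathbb E\,X(\min\{q+b,B\}).$$

Here $w_1$ always denotes the true optimal continuation cost after a success. The operator $S$ is monotone and concave in $X$, and

$$w_n=\beta\big(f(n)+HSw_{n+1}\big).\tag{6}$$

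Call $X$ *admissible* if it is nonincreasing and $X\ge w_1$. For such $X$, put

$$\rho_X(q)=\frac{\big(X(q)-w_1(q-1)\big)^+}{X(q-1)-w_1(q-1)}\in[0,1],\qquad 0\le q\le B,$$

with $0/0=0$. Each $w_n$ is admissible by Lemma 1, and (5) gives

$$D(n,q,s)>0\iff\mu(s)>1-\rho_{w_n}(q).\tag{7}$$

We will show that $\rho_{w_n}$ is nondecreasing in $n$. Ratios are hard to average over harvests, so we use a second form of this property. Write $X\preceq Y$ if, for every $\kappa\in[0,1]$, the function $h=X-\kappa Y$ satisfies

$$h(q)\le\max\{h(q-1),\,(1-\kappa)w_1(q-1)\},\qquad1\le q\le B.\tag{8}$$

**Lemma 3.** *If $X\le Y$ are admissible, then $X\preceq Y$ if and only if $\rho_X\le\rho_Y$.*

*Proof.* See Appendix C.

**Lemma 4.** *(a) If $X\le Y$ are admissible and $X\preceq Y$, then $SX\le SY$ are admissible and $SX\preceq SY$.*

*(b) For any functions $X\preceq Y$, we have $HX\preceq HY$.*

*Proof.* See Appendix D.

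These lemmas lead to the main result.

**Theorem 1.** *Assume (A1)–(A3) and $\nu=0$. For every discount factor, and for the time average, there is an optimal policy that transmits exactly when*

$$\mu(s)>z(\Delta,q),$$

*where $z(\Delta,q)$ is nonincreasing in $\Delta$. In particular, a threshold policy is optimal, and its thresholds are nonincreasing in the current success probability.*

*Proof.* We first record a consequence of (A3): for $\kappa\in[0,1]$,

$$f(n)>\kappa f(n+1)\ \Longrightarrow\ f(n+i)\ge\kappa f(n+i+1)+(1-\kappa)f(i+1)\quad\text{for all } i\ge0.\tag{9}$$

Let $d_j=f(j+1)-f(j)$. Log-concavity gives $d_jd_{n+i}\le d_{j+i}d_n$ for $j<n$. Summing over $1\le j<n$ yields

$$f(n)\,d_{n+i}\le\big(f(n+i)-f(i+1)\big)d_n.$$

The hypothesis of (9) gives $f(n)>0$ and $\kappa d_n<(1-\kappa)f(n)$. Hence $\kappa d_{n+i}\le(1-\kappa)(f(n+i)-f(i+1))$, which is the conclusion.

Next we iterate (6), keeping $w_1$ fixed inside $S$ and starting from the cost of never transmitting:

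$$X^0_n(q)=\Phi_n:=\sum_{i\ge0}\beta^{i+1}f(n+i),\qquad X^{k+1}_n=\beta\big(f(n)+HSX^k_{n+1}\big).$$

Since $0\le w_n\le\Phi_n$, induction gives $0\le X^k_n-w_n\le\beta^k\Phi_{n+k}$. The right side tends to zero by polynomial growth. Induction also shows that $X_n^k$ is nondecreasing in $n$ and nonincreasing in $q$. Thus every $X_n^k$ is admissible.

Whenever $f(n)>\kappa f(n+1)$, we have

$$X^k_{n+i}\ge\kappa X^k_{n+i+1}+(1-\kappa)X^k_{i+1}\qquad\text{for all } i,k\ge0.\tag{10}$$

For $k=0$, apply (9) to each term of $\Phi$. For the step from $k$ to $k+1$, apply the monotone concave operator $HS$ to (10) with $i+1$ in place of $i$, and add (9).

We now prove $X^k_n\preceq X^k_{n+1}$ for all $n$, by induction on $k$. It holds for $k=0$ because $X^0_n$ is constant on $\{0,\dots,B\}$. For the inductive step, fix $n$ and $\kappa$, and put

$$\varepsilon=f(n)-\kappa f(n+1),\qquad h=SX^k_{n+1}-\kappa SX^k_{n+2}.$$

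By Lemma 4, both $h$ and $Hh$ satisfy (8). We must show the same for

$$\tilde h=X^{k+1}_n-\kappa X^{k+1}_{n+1}=\beta(\varepsilon+Hh).$$

**Case 1: $\varepsilon\le0$.** Inequality (8) for $Hh$ gives

$$\tilde h(q)\le\max\big\{\tilde h(q-1),\ \beta\big(\varepsilon+(1-\kappa)w_1(q-1)\big)\big\}.$$

The second entry is at most $(1-\kappa)w_1(q-1)$, because $w_1\ge0$.

**Case 2: $\varepsilon>0$.** Applying $S$ to (10) with $i=1$ gives

$$h\ge(1-\kappa)SX^k_2\ge(1-\kappa)w_1.$$

Inequality (8) now says that $h$ is nonincreasing. So is $\tilde h$, which therefore satisfies (8).

Letting $k\to\infty$ gives $w_n\preceq w_{n+1}$. By Lemma 3 and (7), $\pi_\beta$ has the stated form with $z(\Delta,q)=1-\rho_{w_{\Delta+1}}(q)$.

For the time average, take a pointwise limit of these policies, which is optimal by Lemma 2. Its action is nondecreasing in $\Delta$ and in $\mu(s)$, and it idles when $\mu(s)=0$. Let $z(\Delta,q)$ be the largest success probability at which it idles, or zero if there is none. ∎

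*Remark (no backup).* The discounted statement also holds at levels $q\ge1$ when an empty battery forbids transmission. As $c\to\infty$, the values increase and stay below the no-backup value. Their limit solves the no-backup Bellman equation, so it equals that value by minimality. Inequality (8) passes to the limit, and Lemma 3 does not involve $c$ at levels $q\ge1$.

### C. Structure Analysis for Correlated Blocking

We now drop (A1)–(A3) and assume instead that $\mu(s)\in\{0,\mu\}$ for a single $\mu\in(0,1]$. This allows bursts of visible blockage, correlated with the harvest, in addition to the unobserved blocking of [5].

**Lemma 5.** *Under this assumption, in every state with $\mu(s)=\mu$, the discounted function $D(n,q,s)$ is nondecreasing in $n$ and $q$, and nonincreasing in $\nu$.*

*Proof.* See Appendix E.

**Theorem 2.** *Suppose $\mu(s)\in\{0,\mu\}$. For every discount factor, and for the time average, there is an index $I(\Delta,q,s)\in[0,\infty]$, nondecreasing in $\Delta$ and $q$, with the following property. For every $\nu\ge0$, some optimal policy is a threshold policy with*

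$$\Delta_{0,s}\ge\Delta_{1,s}\ge\dots\ge\Delta_{B,s},$$

*and this policy transmits where $\nu<I$ and idles where $\nu>I$.*

*Proof.* The policy $\pi_\beta$ idles when $\mu(s)=0$. By Lemma 5, its action is therefore nondecreasing in $\Delta$ and $q$, and nonincreasing in $\nu$, in every state. Let $I_\beta(\Delta,q,s)$ be the supremum of the charges at which it transmits, with $\sup\emptyset=0$. This proves the discounted statement.

By diagonalization, choose $\beta_k\to1$ such that $I_{\beta_k}$ converges pointwise in $[0,\infty]$ to some $I$. Given $\nu$, take a further subsequence along which the policies converge. The limit is optimal by Lemma 2 and inherits all the stated properties. ∎

### D. Thresholds for a Constant Blocking Probability

In the error-free Poisson model, the full-battery threshold equals the optimal average age [2]. With a backup supply, there is an identity at the empty battery.

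**Theorem 3.** *In the model of [5], let $\mu=1-p$ and let $g$ be the optimal average cost. There are optimal thresholds $\Delta_0\ge\dots\ge\Delta_B$ with*

$$\Delta_0=\max\Big\{1,\Big\lceil g+\lambda c-\frac1\mu\Big\rceil\Big\}.\tag{11}$$

*This $\Delta_0$ is nondecreasing in $\lambda$, and for every $B$,*

$$\lambda c\le\Delta_0\le\lambda c+\sqrt{2c/\mu}+\tfrac32.\tag{12}$$

*Proof.* Use the average-cost functions of Lemma 2. Monotonicity of $D$ in $n$ and $q$ passes to this limit. Increments of $V$ in the age are at least one, so $D(n,0)\ge\mu(n-1)-c$. The thresholds

$$\Delta_q=\min\{\Delta\ge1:D(\Delta+1,q)\ge0\}$$

are therefore finite, ordered and optimal.

At ages $n\ge\Delta_0$, transmission is optimal at every battery level. Each increment $W(n+1,q)-W(n,q)$ then equals one plus $p$ times an average of the increments at age $n+1$. Iterating and using $V=O(\Delta)$ shows that it equals $1/\mu$. Also $V(n,0)-V(n,1)=c$, so $W(n,0)=V(n,0)-\lambda c$.

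Put $J(n)=pW(n,-1)+\mu W(1,-1)$. For $n\ge\Delta_0$,

$$D(n,0)=\big(n-g+J(n+1)-\lambda c\big)-J(n)=n-1+\frac1\mu-g-\lambda c.$$

This is nonnegative at $n=\Delta_0+1$, and negative at $n=\Delta_0$ if $\Delta_0\ge2$. Equation (11) follows.

Now let $\lambda<\lambda'$. By randomizing, a sensor with rate $\lambda$ can generate virtual Bernoulli($\lambda'$) harvests $b'\ge b$. It can then keep a virtual battery $q'$ and follow the optimal policy for $\lambda'$. The gap $q'-q$ starts at zero and stays nonnegative. Harvesting raises it by at most $b'-b$, and it falls by one whenever the real sensor pays and the virtual one does not. Hence

$$g(\lambda)\le g(\lambda')+c(\lambda'-\lambda).$$

So $g+\lambda c$ is nondecreasing in $\lambda$, and so is $\Delta_0$.

Every policy has $\Pr\{\Delta[t]>j\}\ge p^j$ for $j\le t$, which gives $g\ge1/\mu$. For an upper bound, idle for $k$ slots after each success and then transmit until the next one. The cycle length $L$ has mean $k+1/\mu$ and variance $p/\mu^2$. Even if every attempt is paid for, the renewal reward theorem gives

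$$g\le\frac{\mathbb E[L(L+1)]/2+c/\mu}{\mathbb EL}\le\frac1\mu+\frac k2+\frac c{\mu k+1}.$$

With $k=\lceil\sqrt{2c/\mu}\rceil$, we get $g-1/\mu\le\sqrt{2c/\mu}+1/2$. Substituting both bounds in (11) proves (12). ∎

## IV. A Numerical Counterexample

Theorem 1 allows several blocking levels, and Theorem 2 allows memory. The following example, which is solved exactly, shows that the conclusion can fail when both are present.

Take $B=1$, $c=30$, $\nu=0$ and $f(\Delta)=\Delta$. The harvests are i.i.d. Bernoulli($2/3$), independent of the environment below.

| State | Success probability | Next state |
|---|---|---|
| $s_0$ | $0$ | $s_0$ with probability $0.99$, otherwise $s_1$ |
| $s_1$ | $1/5$ | $s_2$ |
| $s_2$ | $1$ | $s_3$ |
| $s_3$ | $1$ | $s_0$ |

**Theorem 4.** *In this system, every threshold policy has average cost strictly larger than $g$.*

*Proof.* Use the average-cost functions of Lemma 2. Let $\theta$ be the infimum of $V(n+1,q,s_0)-V(n,q,s_0)$ over $n$ and $q$. Idling is optimal in $s_0$, so $\theta\ge1+0.99\,\theta$, that is, $\theta\ge100$. Consequently

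$$D(\Delta+1,q,s_3)\ge100\Delta-30\ge70.$$

Transmission is thus always optimal in $s_3$, and $V(\Delta,q,s_3)=\Delta+30\cdot\mathbf 1\{q=0\}$ up to a constant.

One step of (3)–(5) gives, up to a common constant,

$$V(n,1,s_2)=n+\min\{n+1,11\},\qquad V(n,0,s_2)=n+\min\{n+11,41\}.$$

That constant cancels in $D$. Using these expressions in one more step,

$$15D(n,1,s_1)=7V(n,1,s_2)-4V(n,0,s_2)-19=\begin{cases}6n-56,&n\le10,\\14-n,&10\le n\le30,\\3n-106,&n\ge30.\end{cases}$$

So with a full battery in $s_1$, transmission is strictly better at ages 9 to 12. Idling is strictly better at ages 14 to 34, and transmission is strictly better again from age 35.

Call the amount by which the chosen entry of (5) exceeds the minimum the *loss* of an action. Any threshold policy has loss at least $4/15$ at one of the states $(9,1,s_1)$ and $(29,1,s_1)$.

At each visit to $s_3$, the policy either idles, with loss at least 70, or resets the age. After a reset it reaches its losing state with probability at least $0.01\cdot0.99^{27}\cdot\frac23$. Indeed, it suffices that the stay in $s_0$ lasts 8 or 28 slots, respectively, and that its last slot has a harvest. Visits to $s_3$ have positive frequency, so the expected loss over $T$ slots is at least $\eta T$ for some $\eta>0$ and all large $T$.

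Summing the optimality equation along the state process $\mathbf x[t]$, the expected cost over $T$ slots is at least

$$(g+\eta)T+V(\mathbf x[0])-\mathbb EV(\mathbf x[T]).$$

If the average cost is finite, then $\mathbb E\Delta[T]$ is bounded along a subsequence, and so is $\mathbb EV(\mathbf x[T])$. The average cost is therefore at least $g+\eta$. ∎

## V. Conclusion

The threshold theorem of [5] extends to i.i.d. blocking levels under (A1)–(A3), and to Markov environments with one nonzero success probability. It does not extend to all Markov environments. In the original model, the empty-battery threshold is determined by the optimal cost and is nondecreasing in the harvesting probability. We have not determined whether the thresholds of Theorem 1 are also monotone in the battery level, or whether a two-state environment can give a counterexample.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

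[2] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679, 2019.

[3] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, pp. 534–556, 2020.

[4] A. S. Leong, S. Dey, and D. E. Quevedo, "Transmission scheduling for remote state estimation and control with an energy harvesting sensor," *Automatica*, vol. 91, pp. 54–60, 2018.

[5] L. Wang, F. Peng, X. Chen, and S. Zhou, "Optimal update in energy harvesting aided terahertz communications with random blocking," arXiv:2110.07233, 2021.

[6] L. Wang, F. Peng, X. Chen, and S. Zhou, "Optimal update for energy harvesting sensor with reliable backup energy," arXiv:2201.01686, 2022.

[7] A. Jaiswal, A. Chattopadhyay, and A. Varma, "Age-of-information minimization via opportunistic sampling by an energy harvesting source," arXiv:2201.02787, 2022.

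[8] "Age-of-information minimization under energy harvesting and non-stationary environment," arXiv:2504.04916, 2025.

[9] B. Sayedana and A. Mahajan, "Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters," arXiv:1910.03556, 2019.

[10] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[11] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," arXiv:1908.10438, 2019.

[12] L. I. Sennott, *Stochastic Dynamic Programming and the Control of Queueing Systems*. Wiley, 1999.

[13] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

## VI. Appendix

### A. Proof of Lemma 1

Both properties hold for $V=0$. They pass from $V$ to $W$ because harvesting maps adjacent battery levels to adjacent or equal levels, and $W(n,-1,s)-W(n,0,s)=c$. Both entries of (5) then have these properties, and so does their minimum. Adding $f$ preserves them. Induction and convergence of value iteration finish the proof. ∎

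### B. Proof of Lemma 2

We use the following result [12, Thm. 7.2.3] for countable-state problems with finite action sets and nonnegative costs. Suppose that, for a reference state $\mathbf x^\circ$, the quantity $(1-\beta)V_\beta(\mathbf x^\circ)$ is bounded and

$$-L\le V_\beta(\mathbf x)-V_\beta(\mathbf x^\circ)\le K(\mathbf x),$$

with $L$ and $K(\mathbf x)$ finite and independent of $\beta$. Then $(1-\beta)V_\beta$ tends to the constant minimum average cost. Limit points of discount optimal stationary policies are average optimal. So are stationary policies that attain the Bellman minimum for a limit of the relative values.

Choose a state $s^\circ$ that can follow a state of positive success probability, and let $\mathbf x^\circ=(1,0,s^\circ)$. Transmit in every slot until the first time $\tau\ge1$ at which the age is one and the environment is $s^\circ$. By irreducibility, $\tau$ has a geometric tail, uniformly in the initial state. Lemma 1 gives

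$$V_\beta(\mathbf x)\le K(\mathbf x)+\beta V_\beta(\mathbf x^\circ),\qquad K(\mathbf x)=\mathbb E\sum_{t<\tau}\big(f(\Delta+t)+\nu+c\big)<\infty.$$

This proves the upper bound and $(1-\beta)V_\beta(\mathbf x^\circ)\le K(\mathbf x^\circ)$. For linear $f$, we have $K=O(\Delta)$.

Let $\sigma$ be the hitting time of $s^\circ$. It does not depend on the policy, and its mean is bounded. Nonnegativity of the costs and Lemma 1 give

$$V_\beta(\mathbf x)\ge\mathbb E[\beta^\sigma]V_\beta(\mathbf x^\circ)-cB\ge V_\beta(\mathbf x^\circ)-K(\mathbf x^\circ)\,\mathbb E\sigma-cB.$$

The cited result therefore applies. The relative values converge along a subsequence by diagonalization. Each state has finitely many successors, so the Bellman equation passes to the limit with equality. ∎

### C. Proof of Lemma 3

At $q=0$, the ratio equals $(u-c)^+/u$ with $u=X(0)-w_1(0)$. This is nondecreasing in $u$, so $\rho_X(0)\le\rho_Y(0)$ always holds.

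Fix $q\ge1$. Put $N_X=X(q)-w_1(q-1)$ and $u_X=X(q-1)-w_1(q-1)$, and likewise for $Y$.

Suppose $X\preceq Y$. If $N_X\le0$, then $\rho_X(q)=0$. Otherwise $0<u_X\le u_Y$. Taking $\kappa=u_X/u_Y$ makes the two entries in (8) equal. Then (8) reads $N_X\le\kappa N_Y$, which gives $\rho_X(q)\le\rho_Y(q)$.

Conversely, suppose $\rho_X(q)\le\rho_Y(q)$. If $N_X\le\kappa N_Y$, then (8) holds through its second entry. Otherwise $N_X>\kappa N_Y\ge\kappa N_X$, so $N_X>0$ and both ratios are positive. Therefore

$$u_X=\frac{N_X}{\rho_X(q)}>\frac{\kappa N_Y}{\rho_Y(q)}=\kappa u_Y.$$

It follows that

$$h(q-1)-h(q)=(1-\rho_X(q))u_X-\kappa(1-\rho_Y(q))u_Y\ge0.\qquad∎$$

### D. Proof of Lemma 4

**Part (a).** Both entries in the definition of $SX$ are nonincreasing in $q$ and at least $w_1(q)$. So $SX$ and $SY$ are admissible, and $SX\le SY$. By Lemma 3, it remains to compare their ratios at levels $q\ge1$.

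Define nondecreasing functions from $[0,1]$ to $[0,1]$ by

$$\Gamma(r)=\mathbb E\min\{r,1-\mu\},\qquad\Psi(r)=\mathbb E\Big(1-\frac{1-\mu}r\Big)^+,\qquad\Psi(0)=0.$$

Put $u=X(q-1)-w_1(q-1)$ and $d=w_1(q-2)-w_1(q-1)\ge0$. The definition of $S$ gives

$$\big((SX)(q)-w_1(q-1)\big)^+=u\,\Gamma(\rho_X(q)).$$

At the level below,

$$\begin{aligned}(SX)(q-1)-w_1(q-1)&=u-\mathbb E\Big(u-d-(1-\mu)\big(X(q-2)-w_1(q-2)\big)\Big)^+\\&=u-(u-d)^+\,\Psi(\rho_X(q-1)).\end{aligned}$$

For the last equality, both subtracted terms vanish if $u\le d$. If $u>d$, then $X(q-2)-w_1(q-2)=(u-d)/\rho_X(q-1)$.

If $\rho_{SX}(q)=0$, there is nothing to prove. Otherwise $u>0$, and the denominators of $\rho_{SX}(q)$ and $\rho_{SY}(q)$ are both positive. Hence

$$\rho_{SX}(q)=\frac{\Gamma(\rho_X(q))}{1-(1-d/u)^+\,\Psi(\rho_X(q-1))},$$

and the same formula holds for $Y$. The right side is nondecreasing in each of $u$, $\rho_X(q)$ and $\rho_X(q-1)$. Replacing $X$ by $Y$ decreases none of them and leaves $d$ unchanged.

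**Part (b).** We use the variation-diminishing property of log-concave kernels [13], and prove the case that is needed. Fix $\kappa$ and $q\ge1$, let $h=X-\kappa Y$, and put

$$\theta=\max\{(Hh)(q-1),\,(1-\kappa)w_1(q-1)\},\qquad\varphi_i=h(\min\{q-1+i,B\})-\theta.$$

Since $w_1$ is nonincreasing, (8) shows that $\varphi_i\le0$ implies $\varphi_{i+1}\le0$.

Let $\gamma_i=\Pr\{b=i\}$ and $\gamma_{-1}=0$. Then $\sum_i\gamma_i\varphi_i\le0$, so there is a least $j$ in the support of $\gamma$ with $\varphi_j\le0$. Put $r=\gamma_{j-1}/\gamma_j\ge0$. By log-concavity:

- for $i<j$ in the support, $\varphi_i>0$ and $\gamma_{i-1}\le r\gamma_i$;
- for $i\ge j$, $\varphi_i\le0$ and $\gamma_{i-1}\ge r\gamma_i$;
- for $i$ below the support, $\gamma_{i-1}=\gamma_i=0$.

Consequently

$$(Hh)(q)-\theta=\sum_i\gamma_{i-1}\varphi_i\le r\sum_i\gamma_i\varphi_i\le0,$$

which is (8) for $Hh$. ∎

### E. Proof of Lemma 5

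Put $p=1-\mu$, suppress $s$, and write

$$(AF)(n,q)=pF(n,q-1)+\mu F(1,q-1).$$

Run value iteration from zero with charges $\nu$ and $\nu+\eta$, where $\eta\ge0$. Let $W$ and $W'$ be the corresponding iterates, and define

$$t(n,q)=W(n+1,q)-W(n,q),\qquad m(n,q)=W(n,q-1)-W(n,q),\qquad\delta=W'-W.$$

Subscripts $U$ and $V$ denote the same differences for the functions obtained from $W,W'$ by (5) and (4). We prove by induction, for every $s$:

1. $t(n,q)\ge p\,t(n,q-1)$ for $0\le q\le B$;
2. $m$ is nondecreasing in $n$, and $m\le Am$ for $1\le q\le B$;
3. $\delta$ is nondecreasing in $n$ and $q$, and $\delta\le\eta+A\delta$ for $0\le q\le B$.

Property 1 is the inequality used in [5]. The three inequalities say that $W-\nu-AW$ is nondecreasing in $n$, nondecreasing in $q$ and nonincreasing in $\nu$, respectively. This function equals $D$ when $\mu(s)=\mu$, so the lemma follows in the limit.

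All three properties hold initially. For the inductive step, we use the following identity, valid whenever $y_0-x_0\le y_1-x_1$:

$$\min\{y_0,y_1\}-\min\{x_0,x_1\}=\min\big\{y_1-x_1,\ \max\{y_0-x_0,\ y_0-x_1\}\big\}.\tag{13}$$

It is checked by separating the cases $x_0<x_1$ and $x_0\ge x_1$. In states with $\mu(s)=0$ we have $U=W$, and every assertion below about differences of $U$ follows directly from the induction hypothesis.

**Property 1.** A difference of minima lies between the differences of the entries, so

$$p\,t(n,q-1)\le t_U(n,q)\le t(n,q).$$

Thus $t_U(n,q)\ge p\,t_U(n,q-1)$ for $q\ge1$. Adding the nonnegative increment of $f$ preserves this inequality. So does (3), because adjacent levels remain adjacent or become equal, and $t_V\ge0$. At $q=0$, the property follows from $t(n,-1)=t(n,0)\ge0$.

**Property 2.** For $q\ge1$ and $\mu(s)=\mu$, identity (13) gives

$$m_U(n,q)=\min\Big\{(Am)(n,q),\ \max\big\{m(n,q),\ \mu\big(W(n,q-1)-W(1,q-1)\big)-\nu\big\}\Big\}.$$

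Hence $m_U$ is nondecreasing in $n$, and $m\le m_U\le Am$. Since $m_V(n,q)=m_U(n+1,q)$, for $q\ge2$ we obtain

$$m_V(n,q)\le p\,m(n+1,q-1)+\mu\,m(1,q-1)\le p\,m_V(n,q-1)+\mu\,m_V(1,q-1).$$

The last step uses $m(1,\cdot)\le m(2,\cdot)\le m_U(2,\cdot)$. The inequality between the outer terms persists if we set $m_V=0$ above level $B$.

The next iterate has $m(n,q)=\beta\,\mathbb E\,m_V(n,q+b,s')$ for $q\ge1$. Averaging therefore proves monotonicity in $n$ and the inequality for $q\ge2$. At $q=1$, the inequality reads $m(n,1)\le c$, which is Lemma 1.

**Property 3.** For $\mu(s)=\mu$, identity (13) gives

$$\delta_U=\min\big\{\eta+A\delta,\ \max\{\delta,\ \delta+W-\nu-AW\}\big\}.$$

Every entry is nondecreasing in $n$ and $q$ by the induction hypothesis. So is $\delta_U$, and $\delta\le\delta_U\le\eta+A\delta$.

Given $q$ and $b$, put $j=\min\{q+b,B\}$ and $j'=\min\{(q-1)^++b,B\}$. Then $j'\ge j-1$, and

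$$\delta_V(n,j)\le\eta+p\,\delta(n+1,j-1)+\mu\,\delta(1,j-1)\le\eta+p\,\delta_V(n,j')+\mu\,\delta_V(1,j').$$

Average over $(s',b)$ and multiply by $\beta$. The next iterate is monotone in $n$ and $q$, and satisfies $\delta\le\beta\eta+A\delta\le\eta+A\delta$. This completes the induction. ∎
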